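\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage[parfill]{parskip}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Risk}{\mathcal R}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{How large must a super model be?\\A sharp size law for domain adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A super model is a file of $s$ bits that is written once from the source data and then fine-tuned on unknown target domains. This paper determines how the number of target examples needed depends on $s$. We treat linear classifiers with $d$ parameters and an arbitrary log-concave pre-trained distribution, such as the steady distribution of Langevin training on any convex objective. Suppose that the parameters with target risk at most $\eps$ have pre-trained probability at least $e^{-I}$. Over all ways of writing the file and all fine-tuning algorithms, the minimax sample size for risk $O(\eps)$ is
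\[
\frac1\eps\min\left\{d,\; I+\frac{I^2}{\log_+\big(s/(dI^2)\big)}\right\},
\]
up to absolute constants, powers of $\log(1/\eps)$, and the number of bits used to store one coordinate. Below the size $dI^2$, pre-training gives no worst-case benefit. At this size, linear probing on about $I^2$ independent checkpoints has a sample complexity that does not depend on $d$. Matching a learner that keeps the whole pre-trained distribution requires a size exponential in $I$. Throughout this range, an ensemble of checkpoints is an optimal super model. For Gaussian pre-trained distributions the threshold is $dI$, so the usual quadratic approximation understates the required size. The proofs use the slicing theorem, displacement interpolation, and random polytopes.
\end{abstract}

\section{Introduction}

In the super-model paradigm, one party trains a large model on abundant source data, and many others adapt it to their own domains from few examples. The downstream users do not see the source data. Whatever they gain from it must pass through the model. Larger pre-trained models are observed to need fewer fine-tuning examples \citep{hernandez2021}, and a theory of the paradigm should say how large the model has to be.

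\citet{he2022} proposed to describe the two stages by distributions over parameters. Pre-training converges to a steady distribution $Q_{PT}$, and fine-tuning moves it to another distribution $Q_{FT}$. The PAC-Bayesian theorem \citep{mcallester1999} then bounds the generalization error on the target domain by the domain discrepancy $\KL(Q_{FT}\|Q_{PT})$. This account leaves two questions. First, the losses are assumed quadratic, so that both distributions are Gaussian. A classification loss need not be close to quadratic. Second, an algorithm that minimizes the bound needs the whole distribution $Q_{PT}$. Outside the Gaussian case, that distribution can be as expensive to describe as the source data, and a bound of this form says nothing about the size of the model.

This paper answers both questions for linear classifiers. We let $\mu=Q_{PT}$ be any log-concave distribution on $\R^d$. A super model is any string of $s$ bits computed from $\mu$. A target domain has discrepancy at most $I$ if the parameters with target risk at most $\eps$ have $\mu$-probability at least $e^{-I}$. Let $m^*(s)$ be the least number of target examples with which some super model and some fine-tuning algorithm guarantee risk $O(\eps)$ on each such domain. We prove that
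\begin{equation}\label{eq:law}
m^*(s)\;\approx\;\frac1\eps\min\left\{d,\; I+\frac{I^2}{\log_+\big(s/(dI^2)\big)}\right\},
\end{equation}
where $\log_+u=\max\{\log u,0\}$ and division by zero gives $+\infty$. Theorems \ref{thm:upper} and \ref{thm:lower} are the precise statements. Their bounds differ by absolute constants, by a factor $\log^4(1/\eps)$ in $m$ and $s$, and by the number of bits per stored coordinate in $s$.

The upper bound rests on a geometric fact. Draw about $I^2$ independent parameters from a log-concave distribution. Then, for any given target domain of discrepancy $I$, their affine hull is likely to contain a classifier of risk $O(\eps)$. This holds in every dimension and for every input distribution, although a single draw may be accurate with probability only $e^{-I}$. The lower bound uses the uniform distribution on a random polytope, which holds the labels of many unrelated target domains at small discrepancy.

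The law has four implications.
\begin{itemize}
\item There is a critical size. With $s\ll dI^2$, some target domain needs order $d/\eps$ examples, as it would without pre-training. At $s\approx dI^2$, the requirement is at most about $I^2/\eps$.
\item At the critical size, linear probing on an ensemble of checkpoints is optimal. No other encoding of the source data and no other fine-tuning method does essentially better in the worst case.
\item Further growth has logarithmic returns. When $I$ is much smaller than $d$, reaching the rate $I/\eps$ of a learner that knows $\mu$ requires $s\ge d\,e^{\Omega(I)}$.
\item The shape of the source objective matters. The critical size is $dI$ for quadratic objectives, $dI^2$ for convex objectives, and $de^{I}$ for arbitrary pre-trained distributions (Theorem \ref{thm:families}).
\end{itemize}
We also show that the Gaussian discrepancy of \citet{he2022} keeps a meaning without the quadratic assumption. Computed from the means and covariances of any two log-concave distributions, it bounds the number of checkpoints that linear probing needs (Theorem \ref{thm:gauss}).

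\section{Background}

This section describes the closest earlier work and the origin of the tools we use.

\textbf{Domain adaptation.} The value of source and target samples has been studied when the learner holds both \citep{hanneke2019}, and when it holds only a source hypothesis \citep{kuzborskij2013}. \citet{fukuchi2026} give structural conditions under which the target sample complexity improves as the pre-trained model scales. These works do not optimize over all models of a given size. To our knowledge, \eqref{eq:law} is the first matching upper and lower bound on that trade-off in terms of the PAC-Bayesian discrepancy.

\textbf{Memory in learning.} \citet{brown2021} construct tasks on which every accurate model memorizes its training data. \citet{chen2022} prove memory lower bounds for continual learning. \citet{li2025} study a trade-off between memory and risk for quadratic regularizers in two-task linear regression. The counting step in our lower bound is the standard information argument for the index problem of one-way communication; see \citet{kremer1999} for that problem. The new step is to place a hard instance of it inside one log-concave distribution.

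\textbf{Ensembles and subspaces.} Low-rank approximations of a pre-trained posterior are used as priors for transfer \citep{shwartz2022}. Inference and fine-tuning often succeed in small parameter subspaces \citep{izmailov2019,aghajanyan2021}. Ensemble Kalman methods make Gaussian updates within the span of samples \citep{evensen1994}. Random projections preserve linear classifiers with a large Euclidean margin \citep{arriaga2006}, whereas our dimension bound needs no margin. \citet{gilad2004} compare the mean of a log-concave posterior with its majority vote, and we use a comparison of the same kind. Averaging a few sampled vectors is Maurey's method \citep{pisier1981}. Describing a sample by its index in a shared random list goes back at least to \citet{harsha2010}.

\textbf{Convex geometry.} Our bounds contain no dimension factor because of the solution of Bourgain's slicing problem by \citet{klartag2025}, which builds on \citet{guan2024}. We also use the displacement interpolation of \citet{mccann1997}. The second-moment estimate for random polytopes in Section \ref{sec:lowerproof} follows the method of \citet{klartag2009}.

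\section{Notations and preliminaries}

An example is a triple $(x,t,y)\in\R^d\times\R\times\{\pm1\}$, and a target domain $\mathcal D$ is a distribution of examples. A parameter $\theta\in\R^d$ predicts the sign of $\ip\theta x+t$. The offset $t$ lets this cover a linearized network. For $\gamma\ge0$ and a distribution $\nu$ of parameters, define
\[
\Risk_\gamma(\theta)=\Pr_{\mathcal D}\big[y(\ip\theta x+t)\le\gamma\big],\qquad \Risk_\gamma(\nu)=\E_{\theta\sim\nu}\Risk_\gamma(\theta).
\]
The risk of an arbitrary classifier $h$ is $\Pr_{\mathcal D}[h(x,t)\ne y]$.

The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We write $|\cdot|$ for the Euclidean norm and $\|\xi\|_L=(\E|\xi|^L)^{1/L}$ for a real random variable $\xi$. For a vector, $\|\cdot\|_1$ is the $\ell_1$ norm. Throughout,
\[
A=10^4,\qquad 0<\eps\le\frac1{10A},\qquad L=\log\frac1\eps,\qquad I\ge1 .
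\]
The constant $A$ will be the ratio between the achieved and the reference risk. We do not optimize it.

A distribution is \emph{log-concave} if it has a log-concave density on the affine hull of its support. It is \emph{isotropic} if it has mean zero and identity covariance. Log-concavity is preserved by affine maps, products, sums of independent vectors, and conditioning on convex sets. We use the following published results.

\begin{lemma}[Facts on log-concave distributions]\label{lem:facts}
Let $X$ be a log-concave random vector in $\R^r$.
\begin{enumerate}
\item[(a)] \citep{borell1974} For every seminorm $N$ and $u\ge1$, $\|N(X)\|_u\le Cu\,\E N(X)$.
\item[(b)] \citep[Lemmas 5.4 and 5.5]{lovasz2007} If $r=1$ and $X$ has standard deviation $\sigma>0$, then $\Pr[X\le\E X]\ge1/e$ and the density of $X$ is at most $1/\sigma$. Hence $\Pr[X\le\E X-\sigma/10]\ge1/4$, which also holds when $\sigma=0$.
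\item[(c)] \citep{klartag2025} If $X$ is isotropic, its density is at most $C_0^r$, where $C_0$ is an absolute constant. The equivalence of this form with the statement for convex bodies is due to \citet{ball1988} and \citet{klartag2006}.
\item[(d)] \citep{adamczak2010,srivastava2013} For each $\eta>0$ there is $C_\eta$ such that, if $X$ is isotropic and $X_1,\dots,X_\ell$ are $\ell\ge C_\eta r$ independent copies, then $\E\|\ell^{-1}\sum_jX_jX_j^\top-\Id\|_{\rm op}\le\eta$.
\end{enumerate}
\end{lemma}

\begin{lemma}[see \citet{brenier1991} and \citet{mccann1997}]\label{lem:brenier}
Let $f$ and $g$ be probability densities on $\R^n$. There is a convex function $\varphi$ such that $T=\nabla\varphi$ pushes $f$ forward to $g$. For $\tau\in(0,1]$, the map $T_\tau(x)=(1-\tau)x+\tau T(x)$ pushes $f$ forward to a density $g_\tau$, and
\[
f(x)=g_\tau(T_\tau(x))\det\big((1-\tau)\Id+\tau\nabla^2\varphi(x)\big)
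\]
for $f$-almost every $x$. Here $\nabla^2\varphi\succeq0$ is the Alexandrov Hessian.
\end{lemma}

\begin{lemma}[see \citet{boucheron2005}, Section 5.1]\label{lem:vc}
Take a family of events of VC dimension at most $v\ge1$ and an i.i.d.\ sample of size $m\ge v$. With probability at least $1-\delta$, the probability $P$ and the empirical frequency $\hat P$ of every event in the family satisfy
\[
P\le2\hat P+C\,\frac{v\log(em/v)+\log(1/\delta)}m .
\]
\end{lemma}

\section{Super-model paradigm with a size budget}

This section defines the two stages and the quantity that \eqref{eq:law} describes.

\textbf{Pre-training stage.} Pre-training ends in a distribution $\mu$ on $\R^d$. For example, the Langevin diffusion $d\theta=-\nabla F(\theta)\,dt+\sqrt{2/\beta}\,dW$ on a source objective $F$ has steady density proportional to $e^{-\beta F}$. This is Gaussian for quadratic $F$, and log-concave for every convex $F$, including regularized logistic and hinge losses. The uniform distribution on a bounded version space of linear classifiers is also log-concave. We call independent draws from $\mu$ \emph{checkpoints}. An \emph{encoder} maps $\mu$ to a string of $s$ bits, the super model. It does not know the target domain.

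\textbf{Fine-tuning stage.} A \emph{fine-tuner} maps the super model and $m$ i.i.d.\ target examples to a classifier, which need not be linear. An encoder and a fine-tuner form an \emph{$(s,m)$-scheme}. They may share randomness, and their computation is unrestricted.

\begin{definition}[Domain discrepancy]
A target domain has discrepancy at most $I$ from $\mu$, at risk $\eps$ and margin $\gamma$, if
\[
\mu\{\theta:\Risk_\gamma(\theta)\le\eps\}\ge e^{-I}.
\]
\end{definition}

\begin{remark}
This is the PAC-Bayesian discrepancy up to constants. Conditioning $\mu$ on the set above gives $\nu$ with $\Risk_\gamma(\nu)\le\eps$ and $\KL(\nu\|\mu)\le I$. Conversely, any $\nu$ with these two properties gives mass at least $1/2$ to $\{\Risk_\gamma\le2\eps\}$. By data processing, this set has $\mu$-probability at least $e^{-2I}/4$.
\end{remark}

Counting bits requires a scale and a precision. Whenever we count bits, we fix $0<\gamma\le1/(3I)$ and put $B=\log(I/\gamma)$. The margin $\gamma$ enters the results only through $B$, the number of bits per stored coordinate.

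\begin{definition}[Minimax fine-tuning sample size]
Let $\mathcal F$ be a family of distributions on $\R^d$. A pair $(\mu,\mathcal D)$ is \emph{admissible} if $\mu\in\mathcal F$, every coordinate of $\theta\sim\mu$ has expected absolute value at most $1$, $\|x\|_1\le1$ almost surely under $\mathcal D$, and $\mathcal D$ has discrepancy at most $I$ from $\mu$. Let $m^*_{\mathcal F}(s)$ be the least $m$ for which some $(s,m)$-scheme, on every admissible pair, returns a classifier of risk at most $A\eps$ with probability at least $2/3$. We write $m^*(s)$ when $\mathcal F$ is the log-concave family.
\end{definition}

\section{Knowledge transition through checkpoints}

This section states the geometric results. They hold for every $\gamma\ge0$ and need no bound on the parameters or the inputs.

\subsection{Accurate classifiers in the affine hull}

\begin{theorem}\label{thm:span}
Let $1\le q\le I$. There are an integer $K\le CL^4I^2e^q$ and a set $\mathcal A\subset\{\alpha\in\R^K:\sum_i\alpha_i=1\}$, depending only on $I$, $q$ and $\eps$, with the following properties.
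\begin{enumerate}
\item[(a)] $\mathcal A$ is a union of at most $\exp(CL^4I^2/q)$ affine subspaces of dimension at most $CI$.
\item[(b)] Let $\mu$ be log-concave, let $\mathcal D$ have discrepancy at most $I$ from $\mu$, and let $\theta_1,\dots,\theta_K$ be checkpoints. With probability at least $0.9$, some $\alpha\in\mathcal A$ with $\|\alpha\|_1\le CI$ satisfies
\[
\Risk_\gamma\Big(\sum_i\alpha_i\theta_i\Big)\le78\,\eps .
\]
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:probe}
With $q=1$, the affine hull of $O(L^4I^2)$ checkpoints contains an accurate classifier. Searching this hull is linear probing on the outputs of the checkpoints. A larger $q$ uses more checkpoints, but reduces the information that must be learned from the target data by a factor $q$.
\end{remark}

\subsection{The Gaussian discrepancy}

Let $\mu$ and $\nu$ have means $a$ and $b$ and covariances $\Sigma$ and $S$. Suppose that both have densities on the same affine subspace, and work in that subspace. Define
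\[
\Delta(\nu,\mu)=\operatorname{tr}(\Sigma^{-1}S-\Id)-\log\det(\Sigma^{-1}S)+(b-a)^\top\Sigma^{-1}(b-a).
\]
This is twice the KL divergence between the Gaussians with these moments. It is the domain discrepancy of \citet{he2022}, with the sign of the log-determinant term corrected.

\begin{theorem}\label{thm:gauss}
Let $\mu$ and $\nu$ be log-concave, put $\Delta=\Delta(\nu,\mu)$, and draw $K\ge CL^7(1+\Delta)$ checkpoints from $\mu$. For each target domain, with probability at least $0.9$ there is $\alpha\in\R^K$ with $\sum_i\alpha_i=1$ and $\|\alpha\|_1\le C\sqrt{1+\Delta}$ such that
\[
\Risk_\gamma\Big(\sum_i\alpha_i\theta_i\Big)\le4\Risk_\gamma(\nu)+50\,\eps .
\]
\end{theorem}

\begin{remark}
For Gaussian $\mu$ we have $\Delta\le2\KL(\nu\|\mu)$. A log-concave distribution can have exponential tails, so $I$ nats can move its mean by order $I$ standard deviations, and $\Delta$ can be of order $I^2$. This is the origin of the square in \eqref{eq:law}.
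\end{remark}

\section{Generalization analysis under a size budget}

We now state the two halves of the law. The proofs are in Section \ref{sec:proofs}.

\subsection{Upper bound}

\begin{theorem}\label{thm:upper}
For every $s\ge0$, $m^*(s)\le CLd/\eps$. For $1\le q\le I$,
\[
s\ge CL^4B\cdot dI^2e^q\quad\Longrightarrow\quad m^*(s)\le CL^4\,\frac{I^2}{q\,\eps}.
\]
The second bound is attained by storing rounded checkpoints and minimizing the empirical target risk over the set $\mathcal A$ of Theorem \ref{thm:span}.
\end{theorem}

\subsection{Lower bound}

\begin{theorem}\label{thm:lower}
The following bounds hold.
\begin{enumerate}
\item[(a)] If $s\le c\,dI^2$, then $m^*(s)\ge c\,d/\eps$.
\item[(b)] If $1\le q\le I$ and $s\le c\,dI^2e^q$, then $m^*(s)\ge c\min\{d,I^2/q\}/\eps$.
\item[(c)] For every $s$, $m^*(s)\ge c\min\{d,I\}/\eps$.
\end{enumerate}
They remain true if $\mu$ is required to be uniform on a polytope.
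\end{theorem}

Taking $q$ close to $\min\{I,\log(s/(dI^2))\}$ in Theorems \ref{thm:upper} and \ref{thm:lower} gives \eqref{eq:law}.

\begin{remark}
Theorem \ref{thm:lower} applies to every content of the super model, such as network weights, a Hessian, a coreset, a replay buffer, or a generative model of the source data. Parts (a) and (b) hold although each hard target domain is classified perfectly by a vector in $\{\pm1\}^d$. The size is needed because the target is unknown when the model is written.
\end{remark}

\subsection{Impact of the shape of the source objective}

Let $\mathcal G$ be the family of Gaussian distributions on $\R^d$, degenerate ones included. Let $\mathcal P$ be the family of all distributions on $\R^d$.

\begin{theorem}\label{thm:families}
The following bounds hold.
\begin{enumerate}
\item[(a)] If $s\le c\,dI$, then $m^*_{\mathcal G}(s)\ge c\,d/\eps$. If $s\ge CL^7B\cdot dI$, then $m^*_{\mathcal G}(s)\le CL^8I/\eps$.
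\item[(b)] If $s\le c\,de^I$, then $m^*_{\mathcal P}(s)\ge c\,d/\eps$. If $s\ge CB\cdot de^I$, then $m^*_{\mathcal P}(s)\le C(I+L)/\eps$.
\end{enumerate}
\end{theorem}

In both families the sample size drops directly to about $I/\eps$ at the critical size. The log-concave family has a long intermediate regime, in which each increase in model size continues to reduce the need for target data.

\section{Discussion and future work}

For linear classifiers and convex pre-training, the law \eqref{eq:law} gives the worst-case exchange rate between the size of a super model and the data needed downstream. Convexity reduces the critical size from exponential to quadratic in the domain discrepancy. The results have the following limitations.

\begin{itemize}
\item \textbf{Nonlinear models.} Predictions are linear in the parameter. This covers linearized networks of any width, but not feature learning. Theorem \ref{thm:families}(b) shows that some assumption on $\mu$ is unavoidable.
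\item \textbf{Logarithms and constants.} We have not determined the correct powers of $\log(1/\eps)$, or whether the factor $B$ is necessary. The achieved risk is a constant multiple of the reference risk.
\item \textbf{Computation.} Minimizing the number of errors is hard in general. Suppose, however, that parameters of zero risk have mass $e^{-I}$. Theorem \ref{thm:span} with $q=1$ and $\eps=10^{-5}/m$ shows that a combination of $O(I^2\log^4(2m))$ checkpoints separates $m$ examples with probability at least $0.89$. Linear programming then finds such a combination.
\item \textbf{Choice of the target.} The guarantee holds for each target domain fixed independently of the checkpoints. Targets chosen after inspecting the super model may obey a different law.
\end{itemize}

\section{Proofs}\label{sec:proofs}

The upper bound has three steps. We replace the set of accurate parameters by a convex set. We then approximate the mean of $\mu$ on that set by an average of checkpoints. Finally, we remove the approximation error exactly in the few directions in which the set is thin.

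Affine combinations commute with affine maps, and an affine change of the parameter can be absorbed into $(x,t)$. In the proofs of Theorems \ref{thm:span} and \ref{thm:gauss} we therefore assume that $\mu$ is isotropic on $\R^n$, where $n$ is the dimension of its support. The case $n=0$ is trivial.

\subsection{Auxiliary lemmas}

\begin{lemma}[A convex set of accurate parameters]\label{lem:convex}
If $\mathcal D$ has discrepancy at most $I$ from $\mu$, there is a convex set $\mathcal K$ with $\mu(\mathcal K)\ge e^{-6I}$ such that $\nu=\mu(\cdot\mid\mathcal K)$ satisfies $\Risk_\gamma(\nu)\le7\eps$.
\end{lemma}

\begin{proof}
Draw $k=\lceil I/\eps\rceil$ examples, so that $I\le k\eps\le2I$. Let $\mathcal K$ be the convex set of parameters with margin greater than $\gamma$ on all of them. Put
\[
\Phi=\int_{\mathcal K}\Big(1-\frac{\Risk_\gamma}{7\eps}\Big)d\mu,\qquad\text{so that}\qquad
\E\Phi=\int\Big(1-\frac{\Risk_\gamma}{7\eps}\Big)(1-\Risk_\gamma)^k\,d\mu .
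\]
Where $\Risk_\gamma\le\eps$, the last integrand is at least $\frac67e^{-2k\eps}\ge\frac67e^{-4I}$. It is negative only where $u=\Risk_\gamma/(7\eps)>1$, and there it is at least $-ue^{-7Iu}\ge-e^{-7I}$. Hence
\[
\E\Phi\ge\tfrac67e^{-5I}-e^{-7I}\ge e^{-6I}.
\]
Fix a sample with $\Phi\ge e^{-6I}$. Then $\mu(\mathcal K)\ge\Phi$, and $\Phi>0$ gives $\Risk_\gamma(\nu)<7\eps$.
\end{proof}

Fix $c_0=\min\{1/10,\,1/(4\pi e^3C_0^2)\}$. For a distribution $\nu$ with mean $b$ and covariance $S$, put $\sigma(u)=(u^\top Su)^{1/2}$. Let $E$ be the span of the eigenvectors of $S$ with eigenvalue less than $c_0$. Let $P$ be the orthogonal projection onto $E$, and let $r=\dim E$.

\begin{lemma}[Few thin directions]\label{lem:thin}
If $\mu$ is isotropic and log-concave and $\nu\le e^p\mu$, then $r\le p+1$.
\end{lemma}

\begin{proof}
Assume $r\ge1$, and let $U=\{\theta:|P(\theta-b)|^2\le2c_0r\}$. Markov's inequality gives $\nu(U)\ge1/2$. A ball of radius $\rho$ in $\R^r$ has volume at most $(2\pi e\rho^2/r)^{r/2}$. Lemma \ref{lem:facts}(c), applied to the marginal of $\mu$ on $E$, gives
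\[
\mu(U)\le C_0^r(4\pi ec_0)^{r/2}\le e^{-r}.
\]
Thus $1/2\le e^{p-r}$.
\end{proof}

The next lemma turns a rough approximation of $b$ into an accurate classifier, using $O(r)$ further random directions.

\begin{lemma}[Correction]\label{lem:correct}
There are absolute constants $c_1,C_1>0$ with the following property. Let $\mu$ be isotropic and log-concave, and let $\nu$ be log-concave. Let $W$ be a random vector such that
\begin{equation}\label{eq:W}
\|\ip{W-b}u\|_L\le\frac{c_1}L\big(\sigma(u)+|u|\big)\qquad\text{for all }u\in\R^n .
\end{equation}
Let $G_1,\dots,G_\ell$, with $\ell\ge\max\{1,C_1r\}$, be i.i.d.\ and independent of $W$. Let each be distributed as $(X-X')/\sqrt2$ for independent $X,X'\sim\mu$. Then, with probability at least $0.94$, there is $\beta\in\R^\ell$ with $\|\beta\|_1\le10\sqrt r$ such that $\theta=W+\sum_j\beta_jG_j$ satisfies
\[
\Risk_\gamma(\theta)\le4\Risk_\gamma(\nu)+50\,\eps .
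\]
\end{lemma}

\begin{proof}
The $G_j$ are isotropic and log-concave. Let $H=\ell^{-1}\sum_j(PG_j)(PG_j)^\top$, viewed as an operator on $E$. By Lemma \ref{lem:facts}(d) with $\eta=0.01$, the event $\Omega=\{H\succeq\frac12\Id_E\}$ has probability at least $0.98$. If $r=0$, take $\Omega$ to be the sure event; all vectors in $E$ below are then zero. Write $D=W-b$. On $\Omega$, set
\[
\beta_j=-\ell^{-1}\ip{PG_j}{H^{-1}PD}.
\]
Then $P\sum_j\beta_jG_j=-PD$, and so $P(\theta-b)=0$.

\emph{Size of the coefficients.} By Cauchy--Schwarz,
\[
\|\beta\|_1^2\le\ip{PD}{H^{-1}PD}\le2|PD|^2 .
\]
Apply \eqref{eq:W} to an orthonormal basis of $E$. Since $L\ge2$, this gives $\E|PD|^2\le r$ when $c_1\le1$. Outside an event of probability $0.02$ we have $|PD|^2\le50r$, and hence $\|\beta\|_1\le10\sqrt r$.

\emph{Error on a fixed input.} Fix $x$, and put
\[
x'=x-Px,\qquad g_j=\ip{G_j}{x'},\qquad \bar g=\Big(\frac1\ell\sum_jg_j^2\Big)^{1/2},\qquad w=H^{-1}\frac1\ell\sum_jg_jPG_j\in E .
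\]
Since $\theta-b$ is orthogonal to $E$,
\begin{equation}\label{eq:dual}
\ip{\theta-b}x=\ip D{x'}+\sum_j\beta_jg_j=\ip D{x'-w}.
\end{equation}
Moreover,
\[
\ip w{Hw}=\frac1\ell\sum_jg_j\ip{PG_j}w\le\bar g\,\ip w{Hw}^{1/2},
\]
so $|w|\le\sqrt2\,\bar g$ on $\Omega$. The definition of $E$ gives $\sigma(x')\le\sigma(x)$, $|x'|\le\sigma(x)/\sqrt{c_0}$, and $\sigma(w)\le|w|$.

The quantity $\bar g$ is a seminorm of the log-concave vector $(G_1,\dots,G_\ell)$, and $\E\bar g\le|x'|$. Lemma \ref{lem:facts}(a) gives $\|\bar g\|_L\le CL|x'|$. The vector $x'-w$ and the event $\Omega$ are independent of $D$. We may therefore apply \eqref{eq:W} to \eqref{eq:dual} conditionally on the $G_j$:
\[
\big\|\mathbf 1_\Omega\ip{\theta-b}x\big\|_L\le\frac{c_1}L\big\|\sigma(x)+|x'|+2\sqrt2\,\bar g\big\|_L\le Cc_1\sigma(x).
\]
Choose $c_1$ so that $Cc_1\le1/(10e)$. Markov's inequality for the $L$-th moment gives
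\begin{equation}\label{eq:tail}
\Pr\big[\Omega\text{ and }|\ip{\theta-b}x|>\sigma(x)/10\big]\le e^{-L}=\eps .
\end{equation}

\emph{Risk.} Call an example \emph{safe} if $y(\ip bx+t)-\sigma(x)/10>\gamma$. By Lemma \ref{lem:facts}(b), a draw from $\nu$ has margin at most $\gamma$ on any unsafe example with probability at least $1/4$. The unsafe examples thus have $\mathcal D$-probability at most $4\Risk_\gamma(\nu)$.

On a safe example, $\theta$ can have margin at most $\gamma$ only if $|\ip{\theta-b}x|>\sigma(x)/10$. By \eqref{eq:tail}, Fubini's theorem and Markov's inequality, the probability that $\Omega$ holds and these inputs have $\mathcal D$-probability above $50\eps$ is at most $0.02$. The three failure probabilities add up to $0.06$.
\end{proof}

The last lemma is a pointwise form of displacement convexity \citep{mccann1997}. It says that moving a fraction $\tau$ of the way from $\mu$ to $\nu$ costs only a fraction $\tau$ of the information.

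\begin{lemma}[Interpolation]\label{lem:interp}
Let $\mu$ have a log-concave density $f$ on $\R^n$, let $\nu\le e^p\mu$, and let $\tau\in(0,1]$. There is a coupling of $X\sim\mu$ and $Y\sim\nu$ such that the law of $(1-\tau)X+\tau Y$ is at most $e^{\tau p}\mu$.
\end{lemma}

\begin{proof}
Let $g\le e^pf$ be the density of $\nu$, and take $Y=T(X)$ from Lemma \ref{lem:brenier}. For $M\succeq0$, the arithmetic--geometric mean inequality gives $\det((1-\tau)\Id+\tau M)\ge(\det M)^\tau$. Use the Jacobian equation at $\tau$ and at $1$. For $f$-almost every $x$,
\[
g_\tau(T_\tau(x))\le f(x)^{1-\tau}g(T(x))^\tau\le e^{\tau p}f(x)^{1-\tau}f(T(x))^\tau\le e^{\tau p}f(T_\tau(x)),
\]
where the last step is log-concavity. Hence $g_\tau\le e^{\tau p}f$ at $g_\tau$-almost every point.
\end{proof}

\subsection{Proof of Theorem \ref{thm:span}}

Let $C_2$ be a large absolute constant, and set
\[
p=6I,\qquad\tau=\frac qp,\qquad k=\Big\lceil\frac{C_2L^4}{\tau^2}\Big\rceil,\qquad N=\lceil50ke^q\rceil,\qquad\ell=\lceil C_1(p+1)\rceil .
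\]
Split $K=N+k+2\ell\le CL^4I^2e^q$ checkpoints into a pool $\theta_1,\dots,\theta_N$, a group $X_1',\dots,X_k'$, and $\ell$ pairs. Let $G_1,\dots,G_\ell$ be the differences of the pairs divided by $\sqrt2$. Let $\mathcal A$ consist of the coefficient vectors of the combinations
\begin{equation}\label{eq:class}
\frac1{\tau k}\sum_{i\in J}\theta_i-\frac{1-\tau}{\tau k}\sum_{i=1}^kX_i'+\sum_{j=1}^\ell\beta_jG_j,\qquad J\subset\{1,\dots,N\},\ |J|=k,\ \beta\in\R^\ell .
\end{equation}
The coefficients sum to one. The number of sets $J$ is at most
\[
(eN/k)^k\le e^{6qk}\le\exp(CL^4I^2/q).
\]
This proves (a).

For (b), take $\nu$ from Lemma \ref{lem:convex}. It is log-concave, $\nu\le e^p\mu$, and $\Risk_\gamma(\nu)\le7\eps$. By Lemma \ref{lem:thin}, $\ell\ge C_1r$. Let $\nu_\tau\le e^q\mu$ be the law of $(1-\tau)X+\tau Y$ in Lemma \ref{lem:interp}.

We choose $J$ by rejection sampling, which is used only in the analysis. Extend the pool to an infinite i.i.d.\ sequence, and accept each $\theta_i$ independently with probability $e^{-q}\frac{d\nu_\tau}{d\mu}(\theta_i)$. The first $k$ accepted points $Z_1,\dots,Z_k$ are i.i.d.\ with law $\nu_\tau$. The expected index of the last one is $ke^q$, so with probability at least $0.98$ they all lie in the original pool.

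Given $Z_i$, draw $(X_i,Y_i)$ from the conditional law of the coupling. These pairs are i.i.d., with $X_i\sim\mu$, $Y_i\sim\nu$, and $Z_i=(1-\tau)X_i+\tau Y_i$. Writing a bar for an average over $i\le k$, define
\[
W=\frac{\bar Z-(1-\tau)\bar X'}\tau=\bar Y+\frac{1-\tau}\tau\big(\bar X-\bar X'\big).
\]
Each of $\bar Y-b$, $\bar X$ and $\bar X'$ is centered and log-concave. Their covariances are $S/k$, $\Id/k$ and $\Id/k$. The triangle inequality and Lemma \ref{lem:facts}(a) give
\[
\|\ip{W-b}u\|_L\le\frac{CL}{\sqrt k}\Big(\sigma(u)+\frac{2|u|}\tau\Big),
\]
which implies \eqref{eq:W} when $C_2$ is large enough.

By Lemma \ref{lem:correct}, with total probability at least $0.92$, a combination of the form \eqref{eq:class} has $\Risk_\gamma\le28\eps+50\eps$. Its coefficients satisfy $\|\alpha\|_1\le2/\tau+\sqrt2\,\|\beta\|_1\le CI$. \qed

\subsection{Proof of Theorem \ref{thm:gauss}}

Let $\lambda_i$ be the eigenvalues of $S$ in isotropic coordinates. Since $\lambda-1-\log\lambda$ is nonnegative, and at least $1$ for $\lambda\le1/10$,
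\[
\Delta=\sum_i(\lambda_i-1-\log\lambda_i)+|b|^2\ge r+|b|^2 .
\]
Let $k=\lceil C_3L^7(1+|b|^2)\rceil$. From $3k$ checkpoints form independent draws $X_1',\dots,X_k'$ and normalized differences $G_1',\dots,G_k'$. The vector
\[
W=\frac1k\sum_{i=1}^k\big(X_i'+\ip{G_i'}bG_i'\big)
\]
is an affine combination of checkpoints, and $\E W=b$ by isotropy.

For i.i.d.\ centered real variables $\xi_i$, symmetrization and Khintchine's inequality give $\|k^{-1}\sum_i\xi_i\|_L\le C\sqrt{L/k}\,\|\xi_1\|_L$. By Cauchy--Schwarz and Lemma \ref{lem:facts}(a),
\[
\|\ip{G_1'}b\ip{G_1'}u\|_L\le\|\ip{G_1'}b\|_{2L}\,\|\ip{G_1'}u\|_{2L}\le CL^2|b||u| .
\]
Hence $\|\ip{W-b}u\|_L\le CL^{5/2}(1+|b|)|u|/\sqrt k$, and \eqref{eq:W} holds when $C_3$ is large enough.

Apply Lemma \ref{lem:correct} with $2\lceil C_1(r+1)\rceil$ further checkpoints. With probability at least $0.98$ we also have $k^{-1}\sum_i|\ip{G_i'}b|\le50|b|$. So, with total probability at least $0.92$, the risk bound holds and $\|\alpha\|_1\le C(1+|b|+\sqrt r)$. \qed

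\subsection{Proofs of Theorem \ref{thm:upper} and the upper bounds in Theorem \ref{thm:families}}

\begin{lemma}[From checkpoints to a scheme]\label{lem:scheme}
Let $\mathcal A\subset\R^K$ be a union of $N_0$ affine subspaces of dimension at most $v$. Suppose that on every admissible pair, with probability at least $0.9$ over $K$ checkpoints, some $\alpha\in\mathcal A$ has $\|\alpha\|_1\le CI$ and $\Risk_\gamma(\sum_i\alpha_i\theta_i)\le78\eps$. Then
\[
s\ge C'KdB\quad\Longrightarrow\quad m^*_{\mathcal F}(s)\le C'\,\frac{(v+1)L+\log N_0}\eps .
\]
\end{lemma}

\begin{proof}
The encoder rounds each coordinate of each checkpoint to the nearest multiple of $\gamma/(CI)$. It writes the resulting integers in a prefix code that uses $O(\log(2+|z|))$ bits for the integer $z$. Each coordinate has expected absolute value at most $1$, so by Jensen's inequality the expected length is $O(KdB)$. For large $C'$, the string fits in $s$ bits with probability at least $0.98$.

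Let $\tilde\theta_i$ be the rounded checkpoints. Since $\|x\|_1\le1$, rounding changes the output of the combination $\alpha$ by at most $\gamma$. Thus $\Risk_0(\sum_i\alpha_i\tilde\theta_i)\le78\eps$. With probability at least $0.98$, its empirical risk is at most $50\cdot78\eps$.

The fine-tuner minimizes the empirical version of $\Risk_0$ over $\{\sum_i\alpha_i\tilde\theta_i:\alpha\in\mathcal A\}$. For each affine subspace, the error events have VC dimension at most $v+1$. Apply Lemma \ref{lem:vc} to each subspace with $\delta=0.02/N_0$. For $m$ of the stated order, the risk of the minimizer is at most $7800\eps+\eps\le A\eps$. The total failure probability is at most $0.16$.
\end{proof}

The second bound in Theorem \ref{thm:upper} follows from Theorem \ref{thm:span} and Lemma \ref{lem:scheme}, because $I\le I^2/q$. For the first bound, note that some $\theta$ has $\Risk_0(\theta)\le\eps$. The argument above then applies to empirical risk minimization over all of $\R^d$, which uses no super model.

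For Gaussian $\mu$, take $\nu$ from Lemma \ref{lem:convex}. The Gaussian has the largest entropy among distributions with a given covariance, so $\Delta(\nu,\mu)\le2\KL(\nu\|\mu)\le12I$. Apply Theorem \ref{thm:gauss} and Lemma \ref{lem:scheme} with $K=O(L^7I)$ and $\mathcal A=\R^K$.

For arbitrary $\mu$, one of $K=\lceil3e^I\rceil$ checkpoints has $\Risk_\gamma\le\eps$ with probability at least $1-e^{-3}$. Apply Lemma \ref{lem:scheme} with $\mathcal A$ the set of standard basis vectors. \qed

\subsection{Proofs of Theorem \ref{thm:lower} and the lower bounds in Theorem \ref{thm:families}}\label{sec:lowerproof}

Put $\delta_0=1/(10A)$. We say that $\theta\in\R^n$ \emph{fits} a pattern $u\in\{\pm1\}^n$ if $u(i)\theta(i)\le\gamma$ for at most $\delta_0n$ coordinates $i$. The first lemma reduces every lower bound to finding one distribution that fits each of many random patterns with probability $e^{-I}$.

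\begin{lemma}[Counting]\label{lem:index}
Let $1\le n\le d$ and $M\ge1$. To each list $\mathbf u=(u_1,\dots,u_M)$ of patterns in $\{\pm1\}^n$, assign a distribution $\mu_{\mathbf u}$ on $\R^n$ whose coordinates have expected absolute value at most $1$. Suppose that, for uniformly random $\mathbf u$ and $j$,
\[
\Pr\big[\mu_{\mathbf u}\{\theta:\theta\text{ fits }u_j\}\ge e^{-I}\big]\ge0.95 .
\]
Suppose that $\mathcal F$ contains all products of $\lfloor d/n\rfloor$ such distributions, padded with zero coordinates. If $s\le dM/600$, or if $\mu_{\mathbf u}$ does not depend on $\mathbf u$, then
\[
m^*_{\mathcal F}(s)>\frac n{3000A\eps}.
\]
\end{lemma}

\begin{proof}
Take $\lfloor d/n\rfloor\ge d/(2n)$ disjoint blocks of $n$ coordinates. Give each block an independent uniform list of $M$ patterns, and let $U$ be the collection of all patterns. Let $\mu$ be the product of the corresponding distributions. Independently choose a uniform pair $T$ consisting of a block and an index $j\le M$, and let $U_T$ be its pattern.

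Put $\omega=10A\eps\le1$, and define the target domain as follows. With probability $\omega$, choose a uniform coordinate $i$ of the block and return $(e_i,0,U_T(i))$. Otherwise return the example $(0,1,1)$, on which every parameter has margin $1>\gamma$. A parameter whose block fits $U_T$ has $\Risk_\gamma\le\omega\delta_0=\eps$. So the pair is admissible with probability at least $0.95$.

Suppose that a successful $(s,m)$-scheme has $m\omega\le n/300$. Let $V$ be the super model. We measure entropy in bits and condition throughout on the randomness of the scheme. The patterns are independent, so their mutual informations with $V$ add up to at most $s$. As $T$ is independent of $(U,V)$,
\[
H(U_T\mid T,V)\ge n-\frac s{\lfloor d/n\rfloor M}\ge n-\frac n{300}.
\]
If $\mu_{\mathbf u}$ does not depend on $\mathbf u$, the left side equals $n$ for every $s$.

Given $T$, the inputs in the sample are independent of $(U,V)$. The expected number of informative labels is $m\omega\le n/300$, and each carries at most one bit. Hence the entropy of $U_T$ given $T$, $V$ and the sample is at least $n(1-1/150)$.

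Let $\bar p$ be the expected fraction of the block's coordinates on which the returned classifier errs, and let $h_2$ be the binary entropy. Fano's inequality for each coordinate, together with concavity, bounds the same entropy by $nh_2(\bar p)$. Since $h_2(0.45)<0.993<1-1/150$, we get $\bar p>0.45$.

On the other hand, risk at most $A\eps=\omega/10$ means an error fraction of at most $0.1$. This happens with probability at least $0.95\cdot\frac23$. So $\bar p\le1-0.9\cdot0.95\cdot\frac23=0.43$, a contradiction.
\end{proof}

\begin{lemma}[Random polytopes]\label{lem:polytope}
There is an absolute constant $c_2>0$ with the following property. Let $I\ge2$ and $k_0=\min\{M,2n\}$, and suppose that
\begin{equation}\label{eq:cond}
k_0\log(eM/k_0)\le c_2I^2 .
\end{equation}
Let $u_1,\dots,u_M$ be independent uniform patterns in $\{\pm1\}^n$, and let $\mu_{\mathbf u}$ be uniform on their convex hull. With probability at least $0.98$, every $j$ satisfies $\mu_{\mathbf u}\{\theta:\theta\text{ fits }u_j\}\ge e^{-I}$.
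\end{lemma}

\begin{proof}
\emph{Sums of patterns.} Fix a set $J$ of $k$ indices. The coordinates $\xi_i$ of $k^{-1/2}\sum_{j\in J}u_j$ are independent and $1$-subgaussian, so $\E e^{\xi_i^2/4}\le\sqrt2$. Thus $\Pr[\sum_i\xi_i^2\ge4(n+z)]\le e^{-z}$. Take $z=5k\log(eM/k)$, and sum over the at most $(eM/k)^k$ sets of each size. With probability at least $1-\sum_{k\ge1}e^{-4k}\ge0.98$,
\begin{equation}\label{eq:sums}
\Big|\sum_{j\in J}u_j\Big|^2\le4kn+20k^2\log(eM/k)\qquad\text{for all }k\ge1\text{ and all }|J|=k .
\end{equation}
Assume this from now on.

\emph{Second moment.} Let the convex hull have dimension $k-1$, so that $k\le\min\{M,n+1\}\le k_0$. Triangulate it using its vertices. A uniform point of the simplex with vertex set $\{u_j\}_{j\in J}$, $|J|=k$, has expected squared norm
\[
\frac{\sum_{j\in J}|u_j|^2+|\sum_{j\in J}u_j|^2}{k(k+1)}.
\]
By \eqref{eq:sums}, $X\sim\mu_{\mathbf u}$ therefore satisfies
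\[
\E|X|^2\le n\kappa^2,\qquad\text{where }\kappa^2=\frac5k+\frac{20\log(eM/k)}n .
\]
Put $\rho=\kappa\sqrt{2/\delta_0}$. The set $\mathcal B$ of points of the hull with $|X|^2\le2n\kappa^2$ has probability at least $1/2$. Each point of $\mathcal B$ has at most $\delta_0n$ coordinates of absolute value above $\rho$.

\emph{Contraction toward a pattern.} Fix $j$. The map
\[
X\mapsto\theta=\frac{X+2\rho u_j}{1+2\rho}
\]
sends the hull into itself and multiplies volumes by $(1+2\rho)^{-(k-1)}$. So the image of $\mathcal B$ has probability at least $\frac12e^{-2\rho k}$. Each point of the image has $u_j(i)\theta(i)\ge\rho/(1+2\rho)$ for all but $\delta_0n$ coordinates.

Since $k\le2n$ and $z\log(eM/z)$ increases on $(0,M]$,
\[
k^2\kappa^2\le45k\log(eM/k)\le45c_2I^2 .
\]
For small $c_2$ this gives $2\rho k\le I/2$, so the image has probability at least $e^{-I}$. Finally, $\rho^2\ge1/k$ gives $2/\rho\le2\rho k\le I/2$. Hence $\rho\ge4/I$ and
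\[
\frac\rho{1+2\rho}\ge\frac4{I+8}>\frac1{3I}\ge\gamma .
\]
Every point of the image thus fits $u_j$.
\end{proof}

We now choose the parameters. Products of uniform distributions on polytopes are uniform on polytopes, and products of Gaussians are Gaussian. So the closure assumption in Lemma \ref{lem:index} holds in every case below.

\emph{Bounded $I$.} Let $I_0$ be a large absolute constant, and suppose $I\le I_0$. Take $n=d$, $M=1$, and the point mass at $u_1$. Lemma \ref{lem:index} gives $m^*_{\mathcal F}(s)\ge cd/\eps$ for $s\le d/600$, in all three families. After decreasing $c$, this proves Theorem \ref{thm:lower}(a), (b) and both lower bounds of Theorem \ref{thm:families} in this range. For those statements we assume $I\ge I_0$ from now on.

\emph{Theorem \ref{thm:lower}(a).} Take $n=d$ and $M=\lfloor c_2I^2\rfloor$. Since $k_0\log(eM/k_0)\le M$, condition \eqref{eq:cond} holds. Apply Lemmas \ref{lem:polytope} and \ref{lem:index}.

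\emph{Theorem \ref{thm:lower}(b).} Let $c_3$ be a small absolute constant, and take
\[
n_0=\lfloor c_3I^2/q\rfloor,\qquad n=\min\{d,n_0\},\qquad M=\lceil I^2e^q\rceil .
\]
Since $q\le I$ and $I\ge I_0$, we have $n_0\ge1$. Then $k_0\le2n_0\le M$ and $c_3I^2/q\le2n_0\le2c_3I^2/q$. It follows that
\[
k_0\log\frac{eM}{k_0}\le\frac{2c_3I^2}q\log\frac{2e\,qe^q}{c_3}\le2c_3\Big(2+\log\frac{2e}{c_3}\Big)I^2\le c_2I^2
\]
when $c_3$ is small enough. Lemmas \ref{lem:polytope} and \ref{lem:index} give $m^*(s)\ge cn/\eps$ for $s\le dI^2e^q/600$.

\emph{Theorem \ref{thm:lower}(c).} Here $I\ge1$ is arbitrary. Take $n=\min\{d,\lfloor I\rfloor\}$, $M=1$, and the uniform distribution on $[-2,2]^n$, which does not depend on $\mathbf u$. It fits each pattern with probability at least $((2-\gamma)/4)^n\ge e^{-I}$. Apply Lemma \ref{lem:index}.

\emph{Theorem \ref{thm:families}(a).} Take $n=d$ and $M=\lfloor c_4I\rfloor$. Let $\mu_{\mathbf u}$ be the law of $\theta=M^{-1/2}\sum_jw_ju_j$, where the $w_j$ are independent standard Gaussians. Each coordinate of $\theta$ is standard Gaussian. For fixed $j$,
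\[
u_j(i)\theta(i)=w_j/\sqrt M+\zeta_i,
\]
where the $\zeta_i$ are centered, have variance at most $1$, and are jointly independent of $w_j$. By the inequalities of Chebyshev and Markov, with probability at least $1/2$ at most $\delta_0n$ of them lie below $-\sqrt{2/\delta_0}$. Independently, $w_j\ge(1+\sqrt{2/\delta_0})\sqrt M$ with probability at least $e^{-CM}$. On both events $\theta$ fits $u_j$. For small $c_4$ we have $\frac12e^{-CM}\ge e^{-I}$, and Lemma \ref{lem:index} applies.

\emph{Theorem \ref{thm:families}(b).} Take $n=d$, $M=\lfloor e^I\rfloor$, and the uniform distribution on the list $u_1,\dots,u_M$. Apply Lemma \ref{lem:index}. \qed

\end{document}
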